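\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{procedure}{Online procedure}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\title{Online experiment design with generalized filtering:\\ a short proof of a corrected rank theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identifying a linear system with $n$ states and $m$ inputs from filtered input-state data calls for a data matrix of rank $n+m$. Wang, Baldi and van Waarde state that an online choice of $n+m$ piecewise constant input values achieves this rank. They assume a controllable, noise-free continuous-time system, a non-pathological sampling time, and filters formed from shifts of one nonnegative window with a coefficient matrix of rank $n+m$. We show by a counterexample that the statement is false in this generality. Under the same hypotheses, we prove that its conclusion holds if and only if the exponential transform of the window is nonzero at every eigenvalue of the system. This condition is automatic for real eigenvalues, for sampling at or above the Nyquist rate of the modes, and for the low-pass and first Laguerre filters. The proof is short and self-contained. It treats sampling and filtering with a single observation about triangular matrices, and invokes neither the discrete-time design theorem nor the preservation of controllability under sampling.
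\end{abstract}

\section{Introduction}

Data-driven modeling and control need experiments that reveal the dynamics of the system. For controllable discrete-time systems, the fundamental lemma \cite{willems} shows that persistently exciting inputs do so. Van Waarde \cite{vanwaarde} showed that $n+m$ input-state samples are enough when each input is chosen online, after the current state has been observed. Online design has since been studied for shortest input-output experiments \cite{shortest}, with prior knowledge of stabilizability \cite{shakouri}, and under bounded disturbances \cite{wanglu}.

In continuous time, one also wishes to avoid measuring derivatives. A fundamental lemma for piecewise constant inputs is given in \cite{lopez}, and a version based on modulating functions in \cite{wolski}. Wang, Baldi and van Waarde \cite{source} combine online design with a general class of filters. Their main theorem \cite[Theorem~1]{source} asserts that the filtered data have full row rank after $n+m$ sampling intervals. Its proof imports the preservation of controllability under sampling \cite[Theorem~3.2.1]{chen} and the design theorem \cite[Theorem~1]{vanwaarde}. It then passes from sampled to filtered data through a block computation, a Jordan form argument and a rank formula for products.

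This paper asks how much of that chain is needed. The answer has to begin with a correction: \emph{the theorem is false as stated in \cite{source}}. A nonnegative window can cancel an oscillatory mode, and this happens for one of the filters proposed there (see Section~\ref{Sexample}). We therefore have two tasks:
\begin{itemize}
\item[1)] Decide exactly when filtering preserves the full rank of the sampled data.
\item[2)] Prove directly that the online design succeeds in all such cases.
\end{itemize}

Both are handled by regarding the held input as part of the state. Filtering then multiplies the data by a weighted integral of a matrix exponential (see Proposition~\ref{Pfilter}), and the feasibility of the design follows from the invertibility of another integral of the same kind (see Proposition~\ref{Pdesign}). Theorem~\ref{Tmain} gives the exact rank of the filtered data under the hypotheses of \cite[Theorem~1]{source}, so it establishes that result in every instance in which it is true. Corollary~\ref{Ccases} lists cases in which the original statement needs no change. The ideas borrowed from earlier work are identified in Remark~\ref{Rcredit}.

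Section~\ref{Sfilter} recalls the filters, and Section~\ref{Sproblem} the design procedure and the original statement. The proof occupies Sections~\ref{Srank} and~\ref{Sdesign}. Section~\ref{Sexample} contains the counterexample, and Section~\ref{Sconclusion} concludes.

\emph{Notation:} The set of complex eigenvalues of a square matrix $H$ is $\sigma(H)$. For column vectors $v_k,\dots,v_\ell$, we write $v_{[k,\ell]}:=[v_k\ \cdots\ v_\ell]$. A sampling time $T>0$ is fixed. The \emph{exponential transform} of an integrable function $h:[0,T)\to\mathbb{C}$, at $s\in\mathbb{C}$ or at a square matrix $H$, is
\[
\hat h(s):=\int_0^T h(\tau)e^{s\tau}\,d\tau,\qquad
\hat h(H):=\int_0^T h(\tau)e^{H\tau}\,d\tau.
\]
Finally, $\Omega:=\{2\pi iq/T: q\in\mathbb{Z},\ q\neq0\}$. This is the set of zeros of $s\mapsto\int_0^Te^{s\tau}d\tau$.

\section{Generalized filtering and filtered data}\label{Sfilter}

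Consider an experiment of $N$ sampling intervals and integrable filter functions $g_1,\dots,g_M:[0,NT)\to\mathbb{R}$. A bounded, piecewise continuous signal $v$ yields the \emph{filtered data}
\[
v^{\rm f}_\ell:=\int_0^{NT}g_\ell(t)v(t)\,dt,\qquad \ell=1,\dots,M.
\]
In \cite{source} the $g_\ell$ are bounded and piecewise continuously differentiable, so that a filtered derivative can be computed through integration by parts. Our rank arguments do not use this regularity.

\begin{example}\label{Efilters}
(Filters of \cite{source}). Let $\rho>0$ and $M=N$. Each function below is zero outside the indicated interval.
\begin{itemize}
\item[i)] Test functions: $g_\ell(t)=\varphi(t-(\ell-1)T)$ on $[(\ell-1)T,\ell T)$, where $\varphi(\tau)=\rho\tau^2(T-\tau)^2$ or $\varphi(\tau)=\exp(-\rho T^2/(T^2-\tau^2))$.
\item[ii)] First Laguerre function: $g_\ell(t)=\sqrt{2\rho}\,e^{\rho((\ell-1)T-t)}$ on $[(\ell-1)T,NT)$.
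\item[iii)] Low-pass filter: $g_\ell(t)=e^{\rho(t-\ell T)}$ on $[0,\ell T)$.
\end{itemize}
\end{example}

\section{Problem formulation}\label{Sproblem}

The data come from the system
\begin{equation}\label{system}
\dot x(t)=Ax(t)+Bu(t),
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$ are unknown. The input is piecewise constant:
\begin{equation}\label{hold}
u(kT+\tau)=\mu_k,\qquad \tau\in[0,T),\quad k=0,\dots,N-1.
\end{equation}
We set
\[
\chi_k:=x(kT),\qquad z(t):=\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\qquad
z_k:=\begin{bmatrix}\chi_k\\ \mu_k\end{bmatrix},\qquad \bar D:=z_{[0,N-1]},
\]
and call $\bar D$ the matrix of \emph{sampled data}. Filtering \eqref{system} gives $(\dot x)^{\rm f}_{[1,M]}=[A\ B]\,z^{\rm f}_{[1,M]}$. This linear equation determines $[A\ B]$ exactly when
\begin{equation}\label{rank}
\rank z^{\rm f}_{[1,M]}=n+m.
\end{equation}

We use the two assumptions of \cite{source}, omitting the differentiability of $g$.

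\begin{assumption}\label{Asample}
No two eigenvalues of $A$ differ by an element of $\Omega$.
\end{assumption}

\begin{assumption}\label{Afilter}
There are an integrable window $g:[0,T)\to[0,\infty)$ with $\hat g(0)>0$ and a real matrix $\bar F=[f_{j\ell}]$, indexed by $j=0,\dots,N-1$ and $\ell=1,\dots,M$, such that $g_\ell(jT+\tau)=g(\tau)f_{j\ell}$ for all $\tau\in[0,T)$.
\end{assumption}

In Example~\ref{Efilters}, the windows are $\varphi(\tau)$, $\sqrt{2\rho}\,e^{-\rho\tau}$ and $e^{\rho\tau}$. The matrix $\bar F$ is the identity in case i), and is triangular and nonsingular in the other two cases.

The input is selected by the following rule from \cite{vanwaarde} and \cite[Proposition~3]{source}.

\begin{procedure}
Let $N=n+m$ and take any $\mu_0\neq0$. For $k=1,\dots,N-1$, observe $\chi_k$ and proceed as follows.
\begin{itemize}
\item If $\chi_k\notin\im\chi_{[0,k-1]}$, take any $\mu_k$.
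\item If $\chi_k\in\im\chi_{[0,k-1]}$, find $\xi\in\mathbb{R}^n$ and $\eta\in\mathbb{R}^m$ with
\begin{equation}\label{annihilator}
[\xi^\top\ \eta^\top]\,z_{[0,k-1]}=0,\qquad \eta\neq0,
\end{equation}
and take any $\mu_k$ with $\xi^\top\chi_k+\eta^\top\mu_k\neq0$.
\end{itemize}
\end{procedure}

The solvability of \eqref{annihilator} is part of what must be proved. The statement under examination is the following.

\begin{claim}[{\cite[Theorem~1]{source}}]
If $(A,B)$ is controllable, Assumptions~\ref{Asample} and~\ref{Afilter} hold, and $\rank\bar F=n+m$, then the online procedure achieves \eqref{rank}.
\end{claim}

The two tasks of the introduction now take a precise form.

\begin{problem}\label{Qfilter}
Under Assumption~\ref{Afilter}, with $N=\rank\bar F=n+m$, characterize \eqref{rank} in terms of $\bar D$, $g$ and $A$.
\end{problem}

\begin{problem}\label{Qdesign}
Under the hypotheses of the Claim, show that the online procedure can be completed, and determine when it achieves \eqref{rank}.
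\end{problem}

\section{Rank condition for filtered data}\label{Srank}

Within each sampling interval we have $\dot z=Hz$, where
\[
H:=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad \sigma(H)=\sigma(A)\cup\{0\}.
\]
Since $x$ is continuous, it follows that
\begin{equation}\label{flow}
z(jT+\tau)=e^{H\tau}z_j\quad\text{for }\tau\in[0,T),\qquad
e^{HT}z_j=\begin{bmatrix}\chi_{j+1}\\ \mu_j\end{bmatrix}.
\end{equation}
Our only lemma will be applied once to filtering and once to sampling.

\begin{lemma}\label{Ltriangular}
The eigenvalues of $e^{HT}$ are the numbers $e^{\nu T}$ with $\nu\in\sigma(H)$. For integrable $h$, the eigenvalues of $\hat h(H)$ are the numbers $\hat h(\nu)$ with $\nu\in\sigma(H)$.
\end{lemma}

\begin{proof}
Choose a complex basis in which $H$ is upper triangular, with diagonal entries $\nu_j$. In this basis, $e^{H\tau}$ and $\hat h(H)$ are upper triangular, with diagonal entries $e^{\nu_j\tau}$ and $\hat h(\nu_j)$.
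\end{proof}

The condition missing from the Claim is
\begin{equation}\label{condition}
\hat g(\lambda)\neq0\qquad\text{for all }\lambda\in\sigma(A).
\end{equation}
With it, we can solve Problem~\ref{Qfilter}.

\begin{proposition}\label{Pfilter}
Let Assumption~\ref{Afilter} hold. For every initial state and every input \eqref{hold},
\begin{equation}\label{factor}
z^{\rm f}_{[1,M]}=\hat g(H)\,\bar D\,\bar F,
\end{equation}
and $\hat g(H)$ is nonsingular if and only if \eqref{condition} holds. In particular, if $N=\rank\bar F=n+m$, then \eqref{rank} holds if and only if $\bar D$ is nonsingular and \eqref{condition} holds.
\end{proposition}

\begin{proof}
By \eqref{flow},
\[
z^{\rm f}_\ell=\sum_{j=0}^{N-1}\int_0^Tg(\tau)f_{j\ell}\,e^{H\tau}z_j\,d\tau=\hat g(H)\sum_{j=0}^{N-1}z_jf_{j\ell},
\]
which is \eqref{factor}. The second assertion follows from Lemma~\ref{Ltriangular} and $\hat g(0)>0$. In the last assertion, $\bar F$ has full row rank, so the rank in \eqref{rank} is that of the product of the square matrices $\hat g(H)$ and $\bar D$.
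\end{proof}

\begin{remark}\label{Rerror}
Identity \eqref{factor} is \cite[Eq.~(32)]{source}, whose block matrix $\bar C$ equals $\hat g(H)$. Lemma~3 of \cite{source} asserts that $\bar C$ is always nonsingular. Its proof uses the inequality $g(\tau)e^{\lambda\tau}\geq0$, which presupposes that the eigenvalue $\lambda$ is real.
\end{remark}

\section{Online experiment design}\label{Sdesign}

We now show that the procedure cannot get stuck. If it did, the left kernel of the data would contain an uncontrollable mode of \eqref{system}.

\begin{proposition}\label{Pdesign}
Let $(A,B)$ be controllable and let Assumption~\ref{Asample} hold. For every initial state, each step of the online procedure can be carried out, whatever the earlier choices, and the resulting matrix $\bar D$ is nonsingular.
\end{proposition}

\begin{proof}
First, no two eigenvalues of $H$ differ by an element of $\Omega$. Given Assumption~\ref{Asample}, this could fail only if some $\lambda\in\sigma(A)$ belonged to $\Omega$. But then $\bar\lambda\in\sigma(A)$ and $\lambda-\bar\lambda=2\lambda\in\Omega$, which is excluded.

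Let $1\leq k<n+m$, and suppose that $\chi_k\in\im\chi_{[0,k-1]}$ while \eqref{annihilator} has no solution. The space
\[
W:=\{w\in\mathbb{C}^{1\times(n+m)}: w\,z_{[0,k-1]}=0\}
\]
is nonzero because $k<n+m$. Taking real and imaginary parts shows that every $w\in W$ has the form $[\xi^\top\ 0]$. Here $\xi^\top$ annihilates $\chi_0,\dots,\chi_{k-1}$, and hence also $\chi_k$. By \eqref{flow},
\begin{equation}\label{invariant}
we^{HT}z_j=\xi^\top\chi_{j+1}=0,\qquad j=0,\dots,k-1.
\end{equation}
Thus $We^{HT}\subseteq W$, so $W$ contains a left eigenvector $w=[\xi^\top\ 0]\neq0$ of $e^{HT}$. Write its eigenvalue as $e^{\lambda T}$ with $\lambda\in\sigma(H)$. Then
\begin{equation}\label{key}
0=w\bigl(e^{(H-\lambda I)T}-I\bigr)=w(H-\lambda I)\int_0^Te^{-\lambda\tau}e^{H\tau}\,d\tau.
\end{equation}
By Lemma~\ref{Ltriangular}, the integral has eigenvalues $\int_0^Te^{(\nu-\lambda)\tau}d\tau$ with $\nu\in\sigma(H)$. They are nonzero because $\nu-\lambda\notin\Omega$. Hence $wH=\lambda w$, that is, $\xi^\top A=\lambda\xi^\top$ and $\xi^\top B=0$. This gives $\xi^\top A^jB=0$ for all $j\geq0$, contradicting controllability.

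So \eqref{annihilator} is solvable whenever it is needed, and a suitable $\mu_k$ exists because $\eta\neq0$. Finally, $z_0\neq0$, and both branches of the procedure give $z_k\notin\im z_{[0,k-1]}$. The $n+m$ columns of $\bar D$ are therefore linearly independent.
\end{proof}

The two propositions together solve Problem~\ref{Qdesign}.

\begin{theorem}\label{Tmain}
Let $(A,B)$ be controllable, let Assumptions~\ref{Asample} and~\ref{Afilter} hold, and let $N=\rank\bar F=n+m$. From every initial state the online procedure can be completed, and every resulting trajectory satisfies
\[
\rank z^{\rm f}_{[1,M]}=\rank\hat g(H).
\]
In particular, \eqref{rank} holds if and only if \eqref{condition} holds. If \eqref{condition} fails, then no input of the form \eqref{hold} achieves \eqref{rank} with this $T$ and $g$, whatever $N$, $M$, $\bar F$ and the initial state.
\end{theorem}

\begin{proof}
By Proposition~\ref{Pdesign}, the procedure can be completed and $\bar D\bar F$ has full row rank. Hence \eqref{factor} gives the rank formula. For arbitrary $\bar D$ and $\bar F$, it gives $\rank z^{\rm f}_{[1,M]}\leq\rank\hat g(H)$. By Proposition~\ref{Pfilter}, $\rank\hat g(H)=n+m$ exactly when \eqref{condition} holds.
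\end{proof}

The intersample result \cite[Theorem~2]{source} comes at no extra cost. Under the hypotheses of Proposition~\ref{Pdesign} and for each $\tau\in[0,T)$, the matrix with columns $z(jT+\tau)$, $j=0,\dots,N-1$, equals $e^{H\tau}\bar D$ and is therefore nonsingular.

\begin{remark}\label{Rcredit}
(Relation to earlier proofs). The augmented matrix $H$ is a standard tool for sampled-data systems \cite{vanloan}. Step \eqref{invariant} is a dual form of the invariant subspace argument in \cite{vanwaarde}, which was inspired by Hautus' proof of Heymann's lemma \cite{heymann}. Looking for an uncontrollable left eigenvector is the idea of the Hautus test \cite{hautus}. A factorization like \eqref{key}, with $A$ in place of $H$, underlies the textbook proof \cite{chen} of the sampling criterion of Kalman, Ho and Narendra \cite{kalman}. Condition \eqref{condition} is the analogue for filters of the non-pathological sampling condition for generalized holds in \cite{middleton}.

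The simplification comes from carrying out all these steps on $H$. The discretized pair $(e^{AT},\int_0^Te^{A\tau}B\,d\tau)$ and its reachable subspace are never introduced, since the eigenvector is taken directly from the left kernel of the data. The single identity \eqref{key} accounts for both the state matrix and the input matrix. Recognizing $\bar C$ as $\hat g(H)$ removes the block computation, and lets Lemma~\ref{Ltriangular} deal with the filter as well.
\end{remark}

The proof of the main result is now complete. Since $A$ is unknown, it is useful to know when \eqref{condition} can be guaranteed in advance.

\begin{corollary}\label{Ccases}
Under the hypotheses of Theorem~\ref{Tmain}, the online procedure achieves \eqref{rank} in each of the following cases:
\begin{itemize}
\item[a)] $|\Imag\lambda|\,T\leq\pi$ for all $\lambda\in\sigma(A)$, which includes every $A$ with real eigenvalues;
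\item[b)] $g(\tau)=ce^{a\tau}$ with $c>0$ and $a\in\mathbb{R}$, which includes the Laguerre and low-pass filters of Example~\ref{Efilters}.
\end{itemize}
\end{corollary}

\begin{proof}
We check \eqref{condition} for $\lambda=\alpha+i\omega\in\sigma(A)$. In case a),
\[
\Real\bigl(e^{-i\omega T/2}\hat g(\lambda)\bigr)=\int_0^Tg(\tau)e^{\alpha\tau}\cos\bigl(\omega(\tau-T/2)\bigr)\,d\tau>0,
\]
because the cosine is positive on $(0,T)$. In case b), $\hat g(\lambda)=0$ would mean $\lambda+a\in\Omega$. Then $\lambda-\bar\lambda=2(\lambda+a)\in\Omega$, contrary to Assumption~\ref{Asample}.
\end{proof}

The aircraft example in \cite[Section~6]{source} falls under both cases, so the correction does not affect it.

\section{Counterexample}\label{Sexample}

We show that \eqref{condition} does not follow from the hypotheses of the Claim. Take $T=2$, $N=M=3$, and the polynomial test function of Example~\ref{Efilters} with $\rho=1$. Then $g(\tau)=\tau^2(2-\tau)^2$ and $\bar F=I$. For $\omega>0$, integration by parts gives
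\[
\hat g(\pm i\omega)=e^{\pm i\omega}\int_{-1}^1(1-s^2)^2\cos(\omega s)\,ds
=\frac{16e^{\pm i\omega}}{\omega^5}\bigl[(3-\omega^2)\sin\omega-3\omega\cos\omega\bigr].
\]
The bracket equals $9\pi^2/4-3>0$ at $\omega=3\pi/2$ and $-6\pi<0$ at $\omega=2\pi$. Fix a zero $\omega\in(3\pi/2,2\pi)$, numerically $\omega\approx5.763$, and let
\[
A=\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
This pair is controllable. Its eigenvalues $\pm i\omega$ differ by $2i\omega$, where $3\pi<2\omega<4\pi$, whereas $\Omega$ consists of integer multiples of $i\pi$. Thus all hypotheses of the Claim hold, as does the regularity required in \cite{source}.

On the $k$th sampling interval, $x$ is the sum of the equilibrium $[\mu_k/\omega\ \ 0]^\top$ and a sinusoid of frequency $\omega$. The window annihilates the sinusoid, and $\hat g(0)=16/15$. Therefore, for every initial state and every input \eqref{hold},
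\[
z^{\rm f}_{[1,3]}=\frac{16}{15}\begin{bmatrix}1/\omega\\0\\1\end{bmatrix}\begin{bmatrix}\mu_0&\mu_1&\mu_2\end{bmatrix}.
\]
The online procedure produces sampled data of rank $3$, but filtered data of rank $1$. Moreover, $(\dot x)^{\rm f}_{[1,3]}=[A\ B]\,z^{\rm f}_{[1,3]}=0$, so the filtered data do not distinguish $[A\ B]$ from the zero matrix. This refutes the Claim, and also Lemma~3 and Propositions~1 and~2 of \cite{source} as stated.

\section{Conclusion}\label{Sconclusion}

The main theorem of \cite{source} needs one further condition: the exponential transform of the window must be nonzero on the spectrum of $A$. Under the original hypotheses, this condition is necessary and sufficient for the online procedure to give filtered data of full row rank after $n+m$ sampling intervals. Once the held input is included in the state, the proof consists of one factorization, one invariant subspace and one lemma on triangular matrices. The results concern exact data. A natural next question is how the conditioning of the filtered data, and hence the sensitivity to noise, deteriorates as an eigenvalue approaches a zero of the transform.

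\end{document}
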